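# Optimal Estimation of Sparse Covariance Matrices When the Noisy Entries Are Not Labelled

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the off-diagonal part of a sparse $p\times p$ covariance matrix from $n$ samples whose cells may be missing or corrupted by independent additive noise. The noise law is unknown and varies from cell to cell. We assume that its characteristic function is nonnegative, as it is for centered Gaussian noise of any variance. Every pair of variables is measured accurately in at least $m$ samples, but these samples are not labelled, and the noise in the other cells need not have moments.

Put $\theta=(\log p)^{1/2}n^{1/6}m^{-2/3}$. Over weak $l_q$ balls of radius $c_{n,p}\ge1$, with $0\le q<1$, the minimax squared risk in the matrix $l_1$ norm has order $c_{n,p}^2\lambda^{2-2q}$. Here $\lambda=\theta$ for Gaussian signals, $\lambda=\theta\log(1/\theta)$ for sub-Gaussian signals, and $\lambda=\theta\log^2(1/\theta)$ for sub-exponential signals. This holds when $p\ge n^{1+\tau}$ and $m\le(1-\tau)n$ for a fixed $\tau>0$, $\theta$ is small, and $c_{n,p}\lambda^{1-q}$ is bounded. In particular, Gaussian signals are not least favorable among sub-Gaussian ones. The optimal estimator uses the signal's tail class, but not $m$, the sparsity or the noise laws.

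**Keywords:** High-Dimensional Covariance Matrix, Missing Data, Unlabelled Noise, Sub-Exponential Distribution, Minimax Rate

## 1. Introduction

A missing cell of a data matrix is visibly missing, whereas a badly measured cell looks like any other. When measurements of uneven quality are merged, the analyst may know that enough of them are accurate without knowing which ones. This paper determines what that ignorance costs in sparse covariance estimation.

For complete data, Bickel and Levina [1] analyzed thresholding, and Cai and Zhou proved it optimal in the spectral norm [2] and the $l_1$ norm [3]. Cai and Zhang [4] treated missing data, with the smallest pairwise sample size $n^*_{\min}$ in place of $n$. Wang and Ye [5], whose paper is our starting point, added identically distributed sub-Gaussian noise. They stated the rate $c_{n,p}^2(\log p/n^*_{\min})^{1-q}$ and asked what happens for sub-exponential distributions. In [2]–[5], a Gaussian lower bound is matched with a sub-Gaussian upper bound. Belomestny, Trabs and Tsybakov [6] obtained logarithmic rates for Gaussian signals under unknown noise with dependent coordinates. Lounici and Pacreau [7] studied missing values together with cell-wise contamination.

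Unlabelled noise levels have mostly been studied for location parameters. The problem goes back to Chierichetti et al. [8], and Liang and Yuan [9] introduced the model in which $m$ of $n$ observations are accurate. For $m\ge n^{1/4}$, Compton and Valiant [10] estimate a Gaussian mean with the optimal error $(n/m^4)^{1/6}$, up to logarithms. Recent work treats empirical Bayes methods [11] and regression [12], and [13] treats low-rank matrices under symmetric noise. In those problems, subtracting the correct parameter leaves symmetric residuals. A covariance is instead a functional of an unknown signal distribution, whose tails can be mistaken for noise.

Suppose that the noise has nonnegative characteristic functions, and let $\theta=(\log p)^{1/2}n^{1/6}m^{-2/3}$. Assume that $p\ge n^{1+\tau}$, $m\le(1-\tau)n$, $\theta$ is small and the rate is bounded. We prove the following for the off-diagonal entries.

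1. The minimax squared $l_1$ risk has order $c_{n,p}^2\lambda^{2-2q}$. For Gaussian, sub-Gaussian and sub-exponential signals, $\lambda$ equals $\theta$, $\theta\log(1/\theta)$ and $\theta\log^2(1/\theta)$ respectively. The logarithms are necessary even when $m=0.99n$. This answers the sub-exponential question of [5] in the present model.
2. The same rates hold in the spectral norm. For the two non-Gaussian classes, the lower bound also requires $c_{n,p}\lambda^{1-q}=O(\theta^\tau)$.
3. For a general coordinatewise tail bound $T$, as defined in Section 2, the optimal entrywise error is $\theta\,T^{-1}(\theta)^2$. For tails $x^{-\gamma}$ with $\gamma>2$, this is $\theta^{1-2/\gamma}$.

We also show that, for Gaussian signals under merely symmetric noise, the first two statements hold with $\theta=(n\log p)^{1/2}/m$.

Our estimator looks for a distribution whose convolution with the data is nearly symmetric. Testing symmetry on intervals, and combining a local test with a global one to get the exponent $2/3$, are ideas from [10]. The use of nonnegative characteristic functions to preserve the phase of a signal appears in Delaigle and Hall [14]. Our lower bounds use two-variance noise as in [9], and sparsity patterns from [2] [3]. The main new step is Lemma 2, a sharp stability inequality for this symmetrization when both the signal law and the noise law are unknown.

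Section 2 fixes notation and proves a deviation bound. Section 3 gives the model, the upper bound and the lower bound. Section 4 compares the rates, and Section 5 lists what remains open.

## 2. Theoretical Basis

For a matrix $\mathbf A$, let $\|\mathbf A\|_1$ be the largest absolute column sum, $\|\mathbf A\|_{sp}$ the spectral norm and $\|\mathbf A\|_{\max}$ the largest absolute entry. If $\mathbf A$ is symmetric, then $\|\mathbf A\|_{\max}\le\|\mathbf A\|_{sp}\le\|\mathbf A\|_1$. We write $\Sigma^\circ$ for $\Sigma$ with its diagonal set to zero.

A *tail function* is a continuous $T:[1,\infty)\to(0,1]$ such that $T(1)=1$ and $x^\gamma T(x)$ is nonincreasing for some $\gamma>2$. A variable $\xi$ is *$T$-bounded* if $\Pr(|\xi|>x)\le T(x)$ for all $x\ge1$. For $0<\theta\le1$, set
$$R(\theta)=T^{-1}(\theta),\qquad \omega(\theta)=\theta R(\theta)^2 .$$
The function $\omega$ is increasing, $\omega(\theta)/\theta$ is decreasing, and $\theta\le\omega(\theta)\le1$.

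Up to scale, $T_\alpha(x)=\exp\{-3(x^\alpha-1)\}$ describes sub-Gaussian variables for $\alpha=2$ and sub-exponential variables for $\alpha=1$. In these cases $\omega(\theta)\asymp\theta\log^{2/\alpha}(e/\theta)$. For $T(x)=x^{-\gamma}$ we have $\omega(\theta)=\theta^{1-2/\gamma}$.

Constants $c,C>0$ may depend on $T$ and $q$, and in Section 3.3 also on $\tau$ and $M$. If $\xi$ is a sum of $j\le3$ variables that are $T$-bounded, then $\Pr(|\xi|>jx)\le jT(r)(r/x)^\gamma$ for $x\ge r\ge1$. Hence
$$\Pr(|\xi|>jr)\le jT(r),\qquad \mathbb E[\xi^2;\,|\xi|>jr]\le Cr^2T(r).\tag{1}$$

For a finite signed measure $u$ on $\mathbb R^2$, let $\|u\|$ be its total variation and $\hat u(t)=\int e^{it\cdot z}du(z)$ its Fourier transform. Let $\tilde u$ be its image under $(x,y)\mapsto(x,-y)$. For a law $V$, let $\operatorname{cov}V$ be the covariance of its two coordinates. Put $B_s=[-s,s]^2$. A *rectangle* is a product of two intervals, possibly unbounded. For laws $P,P'$ on $\mathbb R^2$, define
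$$d(P,P')=\sup_{A\text{ rectangle}}\big|\sqrt{P(A)}-\sqrt{P'(A)}\big| .$$

**Lemma 1.** (i) For every law $V$, we have $d(P*V,P'*V)\le d(P,P')$.

(ii) Let $\mathbb P$ be the empirical law of $l\le p$ independent points, where $p\ge2$, and let $P=\mathbb E\mathbb P$. Then $d(\mathbb P,P)\le8\sqrt{\log p/l}$ with probability at least $1-p^{-12}$.

*Proof.* (i) The number $\sqrt{P*V(A)}$ is the $L^2(V)$ norm of $z\mapsto\sqrt{P(A-z)}$. Apply the triangle inequality.

(ii) Cut each axis at the quantiles of levels $1/l,\dots,(l-1)/l$ of the corresponding marginal of $P$. This gives at most $2l-1$ pieces, each a point or an open interval of mass at most $1/l$. The pieces generate at most $4l^4$ nonempty grid rectangles. Every rectangle lies between two grid rectangles, the smaller possibly empty, whose $P$-masses differ by at most $4/l$.

For a sum of independent indicators with mean $y_0$, Chernoff's bound for the tail beyond $y$, on either side, is
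$$\exp\{-y\log(y/y_0)+y-y_0\}\le\exp\{-(\sqrt y-\sqrt{y_0})^2\}.$$
So $|\sqrt{\mathbb P(A)}-\sqrt{P(A)}|\le5\sqrt{\log p/l}$ on all grid rectangles, except with probability at most $8l^4p^{-25}\le p^{-12}$. Passing to arbitrary rectangles adds at most $2/\sqrt l$. ∎

## 3. Covariance Matrix Estimation

Fix $0\le q<1$ and let $c_{n,p}\ge1$. Let $\sigma_{[l]j}$ be the off-diagonal entry of column $j$ with the $l$th largest absolute value. The parameter space is
$$\mathcal G_q(c_{n,p})=\{\Sigma:\ |\sigma_{[l]j}|^q\le c_{n,p}/l\ \text{ for all }l,j\},$$
with the convention $0^0=0$.

### 3.1. Noisy Model

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^p$, with an arbitrary unknown mean $\mu$ and covariance $\Sigma\in\mathcal G_q(c_{n,p})$. We observe
$$F_{ik}=X_{ik}+\varepsilon_{ik}\quad\text{whenever }S_{ik}=1,\tag{2}$$
where $S\in\{0,1\}^{p\times n}$ is a fixed observation pattern. A random pattern independent of the data is handled by conditioning. Put $n^*_{ij}=\sum_kS_{ik}S_{jk}$.

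Fix a tail function $T$. A cell is *accurate* if it is observed and its noise is $T$-bounded. The statistician is not told which cells are accurate.

**Assumption 1.** The variables $\varepsilon_{ik}$ are symmetric, mutually independent and independent of the signals. For every $i\ne j$, there are at least $m\ge1$ samples in which cells $i$ and $j$ are both accurate.

**Assumption 2.** Each $\varepsilon_{ik}$ has a nonnegative characteristic function.

Assumption 2 allows centered Gaussian, Laplace, Student and Cauchy noise, with a different law and an arbitrary scale in each cell.

Some restriction on the dependence between signal and noise is necessary. The model of [5] allows $X=\Gamma Z$ and $\varepsilon=\Gamma^\varepsilon Z$ with the same $Z$, and then $(\Gamma,\Gamma^\varepsilon)=(\mathbf I,0)$ and $(\mathbf I/2,\mathbf I/2)$ give identical data. Even under Assumption 1 the variances are not identifiable, because an independent Gaussian term can be moved from the noise to the signal. Our target is therefore $\Sigma^\circ$. If the variances are known, this amounts to estimating $\Sigma$.

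We consider three models, each with its own $\theta$ and $\lambda$.

| Model | Signal | Noise | $\theta$ | $\lambda$ |
|---|---|---|---|---|
| I | each $X_{ik}-\mu_i$ is $T$-bounded | Assumptions 1 and 2 | $(\log p)^{1/2}n^{1/6}m^{-2/3}$ | $\omega(\theta)$ |
| II | Gaussian, $\sigma_{ii}\le1$ | Assumptions 1 and 2 | $(\log p)^{1/2}n^{1/6}m^{-2/3}$ | $\theta$ |
| III | Gaussian, $\sigma_{ii}\le1$ | Assumption 1 | $(n\log p)^{1/2}/m$ | $\theta$ |

For each of the three matrix norms, the minimax risk is
$$\mathcal R_\bullet=\inf_{\hat\Sigma}\sup\mathbb E\|\hat\Sigma-\Sigma^\circ\|_\bullet^2 .$$
The supremum runs over the signal laws, patterns and noise laws of the model.

### 3.2. Upper Bound for Estimating a Sparse Covariance Matrix

In Model I, let $\mathcal V$ be the class of laws on $\mathbb R^2$ whose centered marginals are $T$-bounded. In Models II and III, let $\mathcal V$ be the class of Gaussian laws on $\mathbb R^2$ with variances at most 1.

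For $i<j$, let $\mathbb P_{ij}$ be the empirical law of the observed pairs $(F_{ik},F_{jk})$, and put $\eta_{ij}=8\sqrt{\log p/n^*_{ij}}$. Let $I_{ij}$ be the closed convex hull of
$$\big\{-\operatorname{cov}V:\ V\in\mathcal V,\quad d(\mathbb P_{ij}*V,\ \tilde{\mathbb P}_{ij}*\tilde V)\le2\eta_{ij}\big\}.\tag{3}$$
Define $\hat\sigma_{ij}=\hat\sigma_{ji}$ as the point of $I_{ij}$ nearest to zero, or zero if $I_{ij}$ is empty, and set $\hat\sigma_{ii}=0$. The endpoints of $I_{ij}$ are extrema over sections of a Borel set, so they are universally measurable.

The reason for (3) is that convolving the data with the reflected signal law makes their distribution symmetric. We must show conversely that every $V$ which nearly symmetrizes the data has nearly the right covariance.

**Setting for Lemmas 2 and 3.** Let $Q=\delta Q_0+(1-\delta)Q_1$ with $0<\delta\le1$. The laws $Q_0,Q_1$ are invariant under a sign change of either coordinate, and $Q_0$ has $T$-bounded marginals. We call $Q$ *positive* if $\hat Q_0\ge0$ and $\hat Q_1\ge0$. Let $\nu$ be a law with finite variances such that
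$$d(\nu*Q,\tilde\nu*Q)\le\eta.\tag{4}$$
After translating horizontally and, if necessary, exchanging $\nu$ and $\tilde\nu$, we may assume that $\nu$ has mean $(0,b)$ with $b\ge0$. For a radius $r\ge1$ to be chosen, put
$$\rho=\nu-\tilde\nu,\qquad D=\rho*Q,\qquad w=Q(B_r).$$
By (4), every rectangle $A$ satisfies
$$|D(A)|\le\eta\big(\sqrt{\nu*Q(A)}+\sqrt{\tilde\nu*Q(A)}\big)\le2\eta.\tag{5}$$

Positivity has two further consequences. Let $\Lambda_s(x,y)=(1-|x|/s)_+(1-|y|/s)_+$. Its Fourier transform is nonnegative, so $\Lambda_r*Q$ is largest at the origin. Since $\Lambda_r\ge1/4$ on $B_{r/2}$, every translate of $B_{r/2}$ has $Q$-mass at most $4w$. The same then holds for $\nu*Q$ and $\tilde\nu*Q$, and (5) gives
$$|D(A)|\le C\eta\sqrt w\quad\text{for rectangles with sides at most }20r.\tag{6}$$

Next define
$$\mathcal E=\int(\Lambda_{10r}*Q_0*\rho)\,d\rho=(2\pi)^{-2}\int\hat\Lambda_{10r}\hat Q_0|\hat\rho|^2 .$$
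We have $\hat Q\ge\delta\hat Q_0$, and $\Lambda_{10r}$ is an average of indicators of rectangles to which (6) applies. Hence
$$\delta\mathcal E\le\int(\Lambda_{10r}*D)\,d\rho\le C\eta\sqrt w\,\|\rho\|.\tag{7}$$

**Lemma 2.** Suppose that $Q$ is positive and that $\nu$ is the convolution of two laws with $T$-bounded centered marginals. If (4) holds and $\vartheta:=\eta\delta^{-2/3}\le1$, then
$$|\operatorname{cov}\nu|\le C\omega(\vartheta).$$

*Proof.* Since $\operatorname{cov}\nu$ is bounded, we may assume that $\vartheta$ is below a small constant. Take $r=R(\vartheta)$. We must prove $|\operatorname{cov}\nu|\le Cr^2\vartheta$.

*Step 1: $b\le10r$.* Suppose that $b>10r$. Let $z,z'\sim\nu$ and $e\sim Q_0$ be independent, and let $\tilde z'$ be the reflection of $z'$. With probability at least $1-10\vartheta$, both $z$ and $z'$ lie in $(0,b)+B_{2r}$ and $e$ lies in $B_r$. On this event, $\Lambda_{10r}(z-z'-e)\ge1/4$ and $\Lambda_{10r}(z-\tilde z'-e)=0$. Therefore
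$$\mathcal E=2\mathbb E\Lambda_{10r}(z-z'-e)-2\mathbb E\Lambda_{10r}(z-\tilde z'-e)\ge1/4,$$
and (7) gives $\delta\le C\eta\sqrt w$.

Let $w'=Q(|y|\le r)\ge w$. The argument preceding (6), applied to the second marginal, gives $Q(|y|\le s)\le6w's/r$ for $s\ge r$. For the open upper half-plane $\Pi$, (1) now yields
$$\begin{aligned}
D(\Pi)&=\mathbb E\big[Q(y>-z_2)-Q(y>z_2)\big]\\
&\ge w'\Pr(z_2>r)-\frac{6w'}r\,\mathbb E\big[|z_2-b|;\,z_2<0\big]\ \ge\ (1-C\vartheta)w'.
\end{aligned}$$
So $w\le4\eta$ by (5). Together the two bounds give $\delta\le C\eta^{3/2}=C\vartheta^{3/2}\delta$, which is impossible for small $\vartheta$.

*Step 2: a bound at all frequencies.* Write $u=\rho*Q_0=u_1+u_2$, where $u_1$ is the restriction of $u$ to $B_{13r}$. By Step 1 and (1),
$$\|u_2\|\le6\vartheta,\qquad\int|z|^2d|u_2|\le Cr^2\vartheta.\tag{8}$$
Define
$$K=\sup_t\frac{|\hat u_1(t)|}{(1+r|t|)^2}.$$

We first control the derivatives of $\hat u_1$. Fix a smooth compactly supported $\chi$ equal to 1 on $B_{13}$. For a multi-index $\beta$, write $(iz)^\beta\chi(z)=\int g_\beta(s)e^{is\cdot z}ds$ with $g_\beta$ a Schwartz function. Then $\partial^\beta\hat u_1(t)=r^{|\beta|}\int g_\beta(s)\hat u_1(t+s/r)\,ds$, so
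$$|\partial^\beta\hat u_1(t)|\le C_\beta Kr^{|\beta|}(1+r|t|)^2.\tag{9}$$

We claim that
$$K\le C(\vartheta+\eta\sqrt w/\delta).\tag{10}$$
We may assume $K>24\vartheta$. As $\hat u_1$ is bounded and continuous, the supremum is attained at some $t_0$. Put $K_0=K(1+r|t_0|)^2$, and choose $|\zeta|=1$ with $\zeta\hat u_1(t_0)=K_0$. By (8) and (9), we have $\operatorname{Re}(\zeta\hat u)\ge K_0/2$ on a disc $|t-t_0|\le c/r$. On this disc $\hat Q_0>0$ and $\hat D=\hat u\,\hat Q/\hat Q_0$. Positivity therefore gives $\operatorname{Re}(\zeta\hat D)\ge\delta K_0/2$ there.

Let $h$ be a fixed smooth probability density supported in the disc of radius $c$. Averaging $\hat D(t_0+s/r)$ against $h(s)$ gives
$$\frac{\delta K_0}2\le\Big|\int\psi\,dD\Big|,\qquad\psi(z)=e^{it_0\cdot z}\hat h(z/r).$$

Use a smooth periodic partition of unity to write $\psi=\sum_{l\in\mathbb Z^2}\psi_l$, with $\psi_l$ supported in $A_l=rl+B_r$. Since $\hat h$ is a Schwartz function,
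$$\|\partial_1\partial_2\psi_l\|_{L^1}\le C(1+r|t_0|)^2(1+|l|)^{-3}.$$
By Fubini's theorem,
$$\int\psi_l\,dD=\int\partial_1\partial_2\psi_l(z)\,D\big(A_l\cap(z+[0,\infty)^2)\big)\,dz .$$
Apply (6) and sum over $l$. This gives $\delta K_0\le C\eta\sqrt w(1+r|t_0|)^2$, which proves (10).

*Step 3: low frequencies.* For a signed measure $v$ with second moments, set
$$G_v(t)=\int\frac{\sin(t_1x)\sin(t_2y)}{t_1t_2}\,dv(x,y),$$
extended by continuity. Then $G_u(0)=2\operatorname{cov}\nu$, and $|G_{u_2}|\le Cr^2\vartheta$ by (8). Also
$$G_{u_1}(t)=-\frac14\int_{B_1}(\partial_1\partial_2\hat u_1)(s_1t_1,s_2t_2)\,ds .$$
The linear Taylor term of the integrand averages to zero. So (9) gives, for $0<a\le1$,
$$|G_u(0)|\le Cr^2(K+\vartheta),\qquad\sup_{t\in B_{a/r}}|G_u(t)-G_u(0)|\le Cr^2(Ka^2+\vartheta).\tag{11}$$

If $w\le\delta^{2/3}$, then $K\le C\vartheta$ by (10), and the first bound in (11) finishes the proof.

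Otherwise take $a^2=\delta^{2/3}/w$. The probability density $f=(r/a)^2\Lambda_{a/r}$ has transform
$$\hat f(x,y)=\operatorname{sinc}^2\Big(\frac{ax}{2r}\Big)\operatorname{sinc}^2\Big(\frac{ay}{2r}\Big).$$
This function is nonnegative, is at least $1/2$ on $B_r$, and has integral $(2\pi r/a)^2$. Moreover,
$$\int f(t)\frac{\sin(t_1x)\sin(t_2y)}{t_1t_2}\,dt=\int_0^x\!\!\int_0^y\hat f=\frac14\int\hat f(x',y')\operatorname{sgn}(x-x')\operatorname{sgn}(y-y')\,dx'dy' .$$
Integrating against $D$ and applying (5) to quadrants gives $|\int fG_D|\le C\eta r^2/a^2$.

Sign invariance of $Q$ and $Q_0$ implies $G_D=G_\rho\hat Q$ and $G_u=G_\rho\hat Q_0$. On $B_{1/r}$ we have $\hat Q_0\ge(1-2\vartheta)\cos^21-2\vartheta>0$. Thus $\int fG_D$ is the integral of $G_u$ against the nonnegative weight $f\hat Q/\hat Q_0$. The mass of this weight is at least $\int f\hat Q=\int\hat f\,dQ\ge w/2$. By (11),
$$|G_u(0)|\le Cr^2\Big(\frac{\eta}{a^2w}+Ka^2+\vartheta\Big).$$
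The first term in the bracket equals $\vartheta$. By (10), the second is at most $C(\vartheta+\eta\delta^{-1/3}w^{-1/2})\le C\vartheta$. ∎

**Lemma 3.** Suppose that $\nu$ is Gaussian with variances at most 2 and that (4) holds. Then $|\operatorname{cov}\nu|\le C\eta/\delta$. If $Q$ is positive, then $|\operatorname{cov}\nu|\le C\eta\delta^{-2/3}$.

*Proof.* By Lemma 1(i), we may convolve $\nu$ with a standard Gaussian. Its covariance matrix then has eigenvalues in $[1,5]$. Write $\Delta=\operatorname{cov}\nu$, and take the constant radius $r=R(1/4)$, so that $w\ge\delta/2$. We first show that
$$|\Delta|\le C\eta/w.\tag{12}$$

With $z\sim\nu$, we have $D(\Pi)=\int\Pr(|z_2-b+y|<b)\,dQ(x,y)$. This is at least $w/2$ if $b$ exceeds a large constant $b_0$. In that case $w\le4\eta$, and (12) follows from $|\Delta|\le2$.

If $b\le b_0$, let $\nu_s$ be $\nu$ with its off-diagonal covariance replaced by $s$, for $s$ between $0$ and $\Delta$. Its density $\phi_s$ satisfies $\partial_s\phi_s=\partial_1\partial_2\phi_s$. The function $g(s)=\int\operatorname{sgn}(xy)\,d(\nu_s*Q)$ therefore has $g(0)=0$ and $g'(s)=4(\phi_s*Q)(0)\ge cw$. By (5),
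$$2|g(\Delta)|=\Big|\int\operatorname{sgn}(xy)\,dD\Big|\le8\eta .$$
This proves (12), and with it the first assertion.

Now let $Q$ be positive, and let $v_1,v_2$ be the variances of $\nu$. Then
$$|\hat\rho(t)|^2=4e^{-v_1t_1^2-v_2t_2^2}\{\sinh^2(\Delta t_1t_2)+\sin^2(bt_2)\}.$$
We have $\hat\Lambda_{10r}\hat Q_0\ge c$ on a fixed neighborhood of the origin, so $\mathcal E\ge c(|\Delta|+\min(b,1))^2$. Pinsker's inequality and $\|\rho\|\le2$ give $\|\rho\|\le C(|\Delta|+\min(b,1))$. Thus (7) yields $|\Delta|\le C\eta\sqrt w/\delta$. Combining this with (12),
$$|\Delta|\le C(\eta/w)^{1/3}(\eta\sqrt w/\delta)^{2/3}=C\eta\delta^{-2/3}.\qquad∎$$

**Theorem 1.** In each of Models I–III, suppose that $p\ge n\ge2$ and $\theta\le1$. With probability at least $1-p^{-10}$,
$$\sigma_{ij}\in I_{ij}\subset[\sigma_{ij}-C\lambda,\ \sigma_{ij}+C\lambda]\quad\text{for all }i<j.\tag{13}$$
Moreover, uniformly over the model,
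$$\mathbb E\|\hat\Sigma-\Sigma^\circ\|_{\max}^2\le C\lambda^2,\qquad
\mathbb E\|\hat\Sigma-\Sigma^\circ\|_{sp}^2\le\mathbb E\|\hat\Sigma-\Sigma^\circ\|_1^2\le Cc_{n,p}^2\lambda^{2-2q}.$$

*Proof.* Fix $i<j$. Let $P$ be the law of $(X_{i1},X_{j1})$. Let $Q$ be the average law of $(\varepsilon_{ik},\varepsilon_{jk})$ over the jointly observed samples, and let $Q_0$ be the average over the jointly accurate ones. Then $\mathbb E\mathbb P_{ij}=P*Q$, and $Q$ has the form required above with $\delta\ge m/n^*_{ij}$. Under Assumption 2 it is positive.

By Lemma 1(ii), with probability at least $1-p^{-10}$ we have $d(\mathbb P_{ij},P*Q)\le\eta_{ij}$ for all pairs. We work on this event. The law $P*\tilde P*Q$ is invariant under reflection. By Lemma 1(i), $V=\tilde P$ is therefore admissible in (3), and so $\sigma_{ij}\in I_{ij}$.

For any admissible $V$, the law $\nu=P*V$ satisfies (4) with $\eta=4\eta_{ij}$, and $\operatorname{cov}\nu=\sigma_{ij}+\operatorname{cov}V$. In Models I and II,
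$$\eta\delta^{-2/3}\le32(\log p)^{1/2}(n^*_{ij})^{1/6}m^{-2/3}\le32\theta .$$
In Model III, $\eta/\delta\le32\theta$. If $32\theta\le1$, Lemmas 2 and 3 give (13), because $\omega(32\theta)\le32\omega(\theta)$. If $32\theta>1$, then (13) holds because covariances are bounded on $\mathcal V$.

On the event (13), $\hat\sigma_{ij}$ lies between $0$ and $\sigma_{ij}$, so $|\hat\sigma_{ij}-\sigma_{ij}|\le\min(|\sigma_{ij}|,C\lambda)$. For $q=0$, each column sum of errors is at most $Cc_{n,p}\lambda$. For $q>0$, it is at most
$$C\int_0^\infty\min\{\lambda,(c_{n,p}/x)^{1/q}\}\,dx=\frac{Cc_{n,p}\lambda^{1-q}}{1-q}.$$
The entrywise errors are always bounded, so the complementary event contributes at most $Cp^{-8}$ to each risk. This is negligible, since $1\ge\lambda^2\ge(\log p)/p$. ∎

### 3.3. Lower Bound for Estimating a Sparse Covariance Matrix

The main hard instances are obtained by passing each coordinate of a Gaussian vector independently through a channel. A *channel with information at most $J$* is a family of densities $f(y,\cdot)$, $y\in\mathbb R$, with two properties:

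- For each output $z$, the function $f(\cdot,z)$ is positive, bounded and continuously differentiable, with bounded derivative.
- For every $y$, the score $\partial_y\log f(y,\cdot)$ has mean zero and variance at most $J$ under $f(y,\cdot)$.

Fix a coordinate $i$ and a set $\mathcal C$ of other coordinates. For $\Omega\subset\mathcal C$, let $\mathbf A_\Omega$ be the adjacency matrix of the star joining $i$ to $\Omega$.

**Lemma 4.** Fix $y_1,\dots,y_n\in\mathbb R^p$ and a channel with information at most $J$. Let $P_\Omega$ be the law of the outputs when the inputs are independent vectors $N(y_l,\mathbf I+a\mathbf A_\Omega)$, $l\le n$. Let $\bar P$ be the average of $P_\Omega$ over the $k$-subsets of $\mathcal C$. If $0\le a\sqrt k\le1/2$, then
$$1+\chi^2(\bar P\,\|\,P_\emptyset)\le\exp\big\{k^2e^{4na^2J^2}/|\mathcal C|\big\}.$$

*Proof.* First consider one sample under $P_\emptyset$, with input $y+g$ and output $F$. For $1\le|\Omega|\le k$, put $g_\Omega=|\Omega|^{-1/2}\sum_{j\in\Omega}g_j$ and $\varrho=a|\Omega|^{1/2}$. Mehler's formula expresses the input likelihood ratio through the Hermite polynomials $\mathrm{He}_l$. Conditioning on $F$ gives the output likelihood ratio
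$$L_\Omega=\sum_{l\ge0}\frac{\varrho^l}{l!}\,\mathbb E[\mathrm{He}_l(g_i)\mid F_i]\ \mathbb E[\mathrm{He}_l(g_\Omega)\mid F_\Omega].$$

For $l\ge1$, Gaussian integration by parts gives
$$\mathbb E[\mathrm{He}_l(g_\Omega)\mid F_\Omega]=\mathbb E\Big[\mathrm{He}_{l-1}(g_\Omega)\,|\Omega|^{-1/2}\sum_{j\in\Omega}\partial_y\log f(y_j+g_j,F_j)\ \Big|\ F_\Omega\Big].$$
Given $g$, the scores are independent and centered. The second moment of this expression is therefore at most $(l-1)!\,J$. The same bound holds for the factor involving $F_i$, and the two factors are independent. Hence
$$\|L_\Omega-1\|_2\le J\sum_{l\ge1}\varrho^l/l\le2\varrho J .$$

Integrating out the coordinates in $\Omega\setminus\Omega'$ turns $L_\Omega$ into $L_{\Omega\cap\Omega'}$. Consequently
$$\mathbb EL_\Omega L_{\Omega'}=\mathbb EL^2_{\Omega\cap\Omega'}\le1+4a^2J^2|\Omega\cap\Omega'| .$$
For $n$ samples this gives $1+\chi^2\le\mathbb E\exp(4na^2J^2|\Omega\cap\Omega'|)$, with $\Omega,\Omega'$ independent and uniform. The overlap is hypergeometric, so its moment generating function is at most that of $\mathrm{Bin}(k,k/|\mathcal C|)$ [15, Theorem 4]. The claim follows. ∎

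**Theorem 2.** Fix $0<\tau\le1/2$ and $M\ge1$. There are constants $c,\theta_0>0$ such that the following statements hold whenever
$$p\ge n^{1+\tau},\qquad m\le(1-\tau)n,\qquad\theta\le\theta_0,\qquad c_{n,p}\lambda^{1-q}\le M .$$

(a) In Models II and III, and in Model I with $T=T_1$ or $T=T_2$,
$$\mathcal R_1\ge c\,c_{n,p}^2\lambda^{2-2q}.$$

(b) In the same models, $\mathcal R_{sp}\ge c\,c_{n,p}^2\lambda^{2-2q}$, provided in Model I that $c_{n,p}\lambda^{1-q}\le M\theta^\tau$.

(c) In Model I with any tail function, $\mathcal R_{\max}\ge c\lambda^2$.

In Models I and II, these bounds hold even if all noise is Gaussian, with variance zero allowed. In Model I, (a) and (b) hold even if $v^T(X_1-\mu)$ is required to be $T$-bounded for every unit vector $v$.

*Proof.* In every model $p\ge n\ge m\ge\theta^{-2}\log p$. So $p$ and $m/\log p$ are large when $\theta_0$ is small.

*Step 1: random noise levels.* Observe every cell, and mark the cells independently with probability $\kappa$, where $\kappa^2=(1+\tau)m/n$. Then $1-\kappa\ge\tau^2/2$. The mark will determine the noise law of the cell, and marked cells will be accurate.

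Some pair has fewer than $m$ jointly marked samples with probability at most $p^2e^{-\tau^2m/3}\le1/8$. It therefore suffices to find a prior under which, with random marks, every estimator makes an error of the required size with probability at least $1/4$. Some fixed admissible configuration then produces that error with probability at least $1/8$.

*Step 2: the channels.* Let $Z$ be standard normal, with distribution function $\Phi$. Write $\varphi_s$ for the $N(0,s^2)$ density. Let $H_s$ be the noise law that equals zero with probability $\kappa$ and is $N(0,s^2)$ otherwise. A channel turns its input $y$ into a signal $X$ and outputs $X+\varepsilon$.

In Model II, take $X=(y+Z)/\sqrt3$ and noise $H_s$ with $s=\kappa^{-2/3}$. Put $s_0^2=1/3$ and $s_1^2=s^2+1/3$. The information is at most
$$\frac{2\kappa^2}{1-\kappa}\int\frac{(\varphi_{s_0}')^2}{\varphi_{s_1}}+\frac2{s_1^2}\le C(\kappa^2s+s^{-2})\le C\kappa^{4/3}.$$

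In Model III, take the same $X$ and noise $N(0,s^2)$, with $s$ chosen so that $\Pr(|\varepsilon|\le1)=\kappa$. Marked cells receive this law conditioned on $[-1,1]$, and the others receive it conditioned on the complement. Both conditional laws are symmetric. The information is $1/(1+3s^2)\le C\kappa^2$.

In Model I, take $X=W\operatorname{sgn}(y+Z)$. Here $W$ is uniform on $[0,L]$ with probability $\beta\le1/2$ and is zero otherwise. The noise is $H_s$ with $s=L\kappa^{-2/3}$. For $e(x)=\operatorname{sgn}(x)\mathbf 1\{|x|\le L\}/(2L)$, we have
$$\begin{aligned}
\int\frac{(e*H_s)^2}{\varphi_s}&\le2\kappa^2\int\frac{e^2}{\varphi_s}+2\iint e(x)e(x')\sinh\Big(\frac{xx'}{s^2}\Big)dx\,dx'\\
&\le C\Big(\frac{\kappa^2s}L+\frac{L^2}{s^2}\Big)\le C\kappa^{4/3}.
\end{aligned}\tag{14}$$
The output law has an atom at zero that does not depend on $y$. Its continuous part has density at least $(1-\beta)(1-\kappa)\varphi_s$, and the $y$-derivative of that density is $2\beta\varphi_1(y)\,e*H_s$. So the information is at most $C\beta^2\kappa^{4/3}$.

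Set $\beta=1$ in Models II and III. In all three cases we obtain an information bound $J$ with
$$nJ^2\le C\beta^4\theta^{-2}\log p.\tag{15}$$

*Step 3: the signal laws for (a) and (b).* Let $c_1,c_2$ be small constants. In Model I choose $\beta=\theta^{\tau/2}$ and $L=c_2R(\theta)$. In all models put
$$k=\lfloor c_{n,p}\lambda^{-q}\rfloor,\qquad a=c_1\theta/\beta^2 .$$
Then $1\le k\le M/\theta$, and so $a\sqrt k\le1/2$. Under the hypotheses of (b), we also have $ak\le c_1M\le1/2$.

Let $\mathbf A$ be the adjacency matrix of a graph with degrees at most $k$ and $a\|\mathbf A\|_{sp}\le1/2$. Feed $Y\sim N(0,2\mathbf I+a\mathbf A)$ into the channel. The signal is centered and has $\Sigma^\circ=h\mathbf A$, where
$$h=\frac a3\ \text{ in Models II and III},\qquad h=\frac{L^2\beta^2}{2\pi}\arcsin\frac a3\ \text{ in Model I}.$$
In both cases $c\lambda\le h\le\lambda$. Hence $\Sigma\in\mathcal G_q(c_{n,p})$ and $kh\ge c\,c_{n,p}\lambda^{1-q}$. In Models II and III the signal is Gaussian with unit variances.

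We check the tails in Model I with $T=T_\alpha$, using the Orlicz norm $\psi_\alpha$. Let $v$ be a unit vector. Given $Y$, the signal coordinates are independent, with $\psi_\alpha$ norms at most $L/\log^{1/\alpha}(1/\beta)\le Cc_2$. Hoeffding's and Bernstein's inequalities [16, Chapter 2] give $\|v^T(X-\mathbb E[X|Y])\|_{\psi_\alpha}\le Cc_2$.

The conditional mean has coordinates $L\beta(\Phi(Y_i)-1/2)$, and $L\beta\le Cc_2$. Gaussian concentration for Lipschitz functions gives $\|v^T\mathbb E[X|Y]\|_{\psi_2}\le Cc_2$. Thus $v^TX$ is $T_\alpha$-bounded when $c_2$ is small.

By (15), we can choose $c_1$ so that $4na^2J^2\le(\tau/3)\log p$. Also $k^2\le M^2n\le M^2p^{1-2\tau/3}$. For small $\theta_0$, Lemma 4 therefore gives
$$\mathrm{TV}(\bar P,P_\emptyset)\le1/4\quad\text{whenever }|\mathcal C|\ge p/3,\tag{16}$$
uniformly in $y_1,\dots,y_n$.

*Step 4: proof of (a).* With equal probabilities, let the graph be empty or a uniformly random star with $k$ edges centered at coordinate 1. In each sample write $Y=Y'+Y''$, with independent $Y'\sim N(0,\mathbf I)$ and $Y''\sim N(0,\mathbf I+a\mathbf A)$. Reveal all the vectors $Y'$.

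By (16), every test between the two alternatives errs with probability at least $3/8$. Their target matrices are at $l_1$ distance $kh$. So every estimator has error at least $kh/2$ with probability at least $3/8$.

*Step 5: proof of (b).* Call the first $p_0=\lfloor p/3\rfloor$ coordinates rows and the remaining ones columns. Choose $k$-sets of columns $\Omega_1,\dots,\Omega_{p_0}$ uniformly, subject to each column lying in at most $k$ of the sets. Independently, choose uniform bits $\xi_1,\dots,\xi_{p_0}$. Join row $i$ to $\Omega_i$ when $\xi_i=1$. All degrees are at most $k$, so $\|\mathbf A\|_{sp}\le k$.

Fix $i$ and reveal all the other sets and bits. At most $p_0$ columns are already full. Hence $\Omega_i$ is a uniform $k$-subset of a known set $\mathcal C$ with $|\mathcal C|\ge p/3$. Let $\mathbf A'$ be the known part of the graph, and split each input into independent parts
$$Y'\sim N(0,\mathbf I+a\mathbf A'),\qquad Y''\sim N(0,\mathbf I+a\xi_i\mathbf A_{\Omega_i}).$$
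Reveal the vectors $Y'$ as well. By (16), any guess of $\xi_i$ is wrong with probability at least $3/8$.

Let $v$ be the indicator vector of the columns, so that $(\Sigma^\circ v)_i=kh\xi_i$ for every row $i$. Given any estimator $\hat\Sigma$, guess $\xi_i=1$ when $(\hat\Sigma v)_i>kh/2$. The expected fraction of wrong guesses is at least $3/8$, so this fraction is at least $1/8$ with probability at least $1/4$. On that event,
$$p\,\|\hat\Sigma-\Sigma^\circ\|_{sp}^2\ge|(\hat\Sigma-\Sigma^\circ)v|^2\ge\frac{p_0}8\Big(\frac{kh}2\Big)^2 .$$

*Step 6: proof of (c).* Now take $L=R(\theta)$, $\beta=c_1\theta$ and noise $H_s$ with $s=L\kappa^{-2/3}$. Group the coordinates into $\lfloor p/2\rfloor$ independent pairs, setting any leftover coordinate to zero.

Under the reference law, each pair is uniform on $B_L$ with probability $\beta$ and is zero otherwise. Under hypothesis $j$, the uniform law in pair $j$ is conditioned on the two coordinates having equal signs. All coordinates are centered and $T$-bounded, because $\beta\le T(L)$. Under hypothesis $j$, the only nonzero off-diagonal covariance lies in pair $j$, and it equals $\beta L^2/4=c_1\lambda/4$.

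The observed law of pair $j$ changes by $\beta(e*H_s)\otimes(e*H_s)$. Its reference law dominates $(1-\beta)(1-\kappa)^2\varphi_s\otimes\varphi_s$. By (14) and $\mathrm{KL}\le\chi^2$, the Kullback divergence of the $n$ samples from the reference law is at most
$$Cn\beta^2\kappa^{8/3}\le Cc_1^2\log p .$$
For small $c_1$, Fano's inequality [17] shows that $j$ is misidentified with probability at least $1/2$. Every estimator therefore has entrywise error at least $c_1\lambda/8$ with that probability. ∎

Together, Theorems 1 and 2 show that the estimator defined by (3) is rate-optimal in every case listed in Theorem 2.

## 4. Comparison of the Rates

This section evaluates the formulas above and reports no simulations. Write $\theta=\sqrt{\log p/N}$, so that $N$ is an effective sample size. If the accurate cells were labelled, we could delete the others and retain $m$ observations per pair. Without labels, $N=m^{4/3}n^{-1/3}$ in Models I and II, and $N=m^2/n$ in Model III.

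**Table 1.** Effective sample sizes for $n=10^6$, with constants omitted.

| Labelled cells, $m$ | Models I and II | Model III |
|---|---|---|
| 1,000 | 100 | 1 |
| 8,000 | 1,600 | 64 |
| 125,000 | 62,500 | 15,625 |

The signal's tails impose a separate cost. Take $m=0.99n$, with $p$ a fixed power of $n$ of exponent greater than one, and a bounded number of nonzero entries per column. Table 2 gives the optimal error in the $l_1$ and spectral norms.

**Table 2.** Optimal error when 99% of the samples are accurate for each pair.

| Signal | Order of the error |
|---|---|
| Gaussian | $n^{-1/2}(\log n)^{1/2}$ |
| Sub-Gaussian | $n^{-1/2}(\log n)^{3/2}$ |
| Sub-exponential | $n^{-1/2}(\log n)^{5/2}$ |
| Tails $x^{-\gamma}$, $\gamma>2$ | $(\log n/n)^{1/2-1/\gamma}$ |

The lower bound explains these differences. Signal mass of order $\theta$ at distance $R(\theta)$ can be hidden among the noisy cells, and it changes a covariance by about $\theta R(\theta)^2$. The tails of a Gaussian signal cannot be altered separately from its center.

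## 5. Summary and Outlook

Under the conditions of Theorem 2, we have determined the minimax rates for sparse covariance estimation with missing cells and unlabelled noise, including the logarithmic factors. Hiding the labels reduces the effective sample size. It also separates Gaussian, sub-Gaussian and sub-exponential signals.

Three questions remain.

1) For polynomial tails, the entrywise rate is sharp, and hence so are the operator norm rates when $q=0$ and $c_{n,p}$ is bounded. We have not determined the dependence on growing sparsity.

2) We have not treated non-Gaussian signals under merely symmetric noise. The lower bounds also exclude the range $m/n\to1$.

3) The estimator requires the signal's tail class, including its scale. Computing (3) involves five parameters per pair for Gaussian signals, but a search over distributions in general. We make no claim about its running time.
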